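# An Extremal Theory of Top-$k$ Attention with Correlated Gaussian Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Tzachristas et al. showed that, for $n$ independent Gaussian scores of variance $\sigma^2$, Top-$k$ attention reaches total-variation error $\varepsilon$ at $k/n\approx\Phi_c(\sigma+\Phi^{-1}(\varepsilon))$. We ask how much sparser attention can be at the same variance when the query is Gaussian and the keys are placed arbitrarily in $\mathbb R^d$.

If all keys receive equal attention on average, nothing is gained: the formula is a lower bound for every $n$ and every covariance. Without this balance the answer changes. With $L=\log(n/k)$, the least variance at which some key set has expected error at most $\varepsilon$ is
$$
(1+o(1))\left(\frac{L}{\theta}+\frac{L^2}{d}\right),
$$
as $n/k$ and $d$ grow at arbitrary relative rates. When $k\to\infty$ we have $\theta=1$, whereas independent scores need variance $2L$. For Top-1, and for query-dependent truncation with any fixed mean budget, we determine $\theta\in(0,1)$ exactly.

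The bounded-budget results follow from a comparison theorem for arbitrary centered Gaussian vectors. Their variance and free energy determine a Poisson–Dirichlet law that asymptotically bounds both the size-biased softmax weight and the expected largest weight.

## 1 Introduction

An attention head averages $n$ value vectors with weights $p_i\propto e^{s_i}$, where $s_i$ is a scaled inner product of a query and a key. Top-$k$ attention saves work by renormalizing over the $k$ largest scores.

Tzachristas, Deng, Tzachristas, Zhang and Chen [1] identify the total-variation error of this step with the discarded mass. For i.i.d. Gaussian scores they obtain the design rule
$$
k/n\approx\Phi_c\bigl(\sigma+\Phi^{-1}(\varepsilon)\bigr).\tag{1.1}
$$
They list independence among the limitations of their analysis. For a fixed context, the scores are $n$ linear functions of one $d$-dimensional query, so they are necessarily correlated once $n>d$. This suggests treating the geometry of the keys as the unknown:

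- When does (1.1) remain a valid lower bound for correlated scores?
- What is the least score variance at which *any* key set admits an accurate Top-$k$ truncation?
- Which key sets attain it?

### 1.1 Contributions

1. **The design rule as an inequality.** Let $\pi_{\max}$ be the largest average weight of a key. Expected error at most $\varepsilon$ forces $k\,\pi_{\max}\ge\Phi_c(\sigma+\Phi^{-1}(\varepsilon))$, with no error term (Theorem 4.1).

2. **The variance threshold over all key sets.** For growing $k$, the least variance is asymptotic to $L+L^2/d$ (Theorem 5.1). When $d\gg L$, correlation alone can lower the retained fraction from $e^{-(1/2+o(1))\sigma^2}$ to $e^{-(1+o(1))\sigma^2}$, and no further.

3. **A Poisson–Dirichlet bound for every covariance.** We compare the softmax weights of an arbitrary centered Gaussian vector with Poisson–Dirichlet weights (Theorem 6.1). The comparison needs no symmetry, no sign condition on correlations, and no perturbation of the scores.

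4. **Exact constants for bounded budgets.** We obtain the least variance for Top-1 and for every fixed mean budget (Theorem 6.2). For a non-adaptive fixed $k\ge2$, we obtain upper and lower bounds whose constants need not agree.

### 1.2 Applications to LLM-based systems

The certificates of [1] verify a truncation after the query arrives. Our bounds identify, within the Gaussian query model, budgets that no selection algorithm can meet.

They also constrain temperature schedules. Truncation to $n^{o(1)}$ keys needs a score scale of order $\sqrt{\log n}$ when $d\gg\log n$, and of order $(\log n)/\sqrt d$ when $1\ll d\ll\log n$, however the keys are arranged.

### 1.3 Scope and Structure

We study one head and one Gaussian query. Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats balanced attention, Section 5 growing budgets, and Section 6 bounded budgets. Appendix A contains the extremal construction.

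## 2 Related Work

**Top-$k$ error laws.** The closest work is [1]. Mudarisov, Burtsev and State [2] give the limiting retained-mass profile for general i.i.d. weights. Both laws assume independence.

**Critical temperature of attention.** Bounded logits force attention to disperse as the context grows [3]. Critical scales are known for several specified geometries: $\sqrt{\log n}$ in a random-energy model [4], $\log n$ in a deterministic model [5], and $n^{2/(d-1)}$ for i.i.d. spherical keys in fixed dimension [6]. Yang [7] treats Gaussian tokens, and Park [8] treats retrieval among correlated distractors. Hayase and Karakida [9] derive the scale of a given row from its score gaps. We instead optimize over the geometry.

**Gibbs weights of Gaussian fields.** Poisson–Dirichlet weights arise in the random energy model [10] and in log-correlated fields [11, 12]. These results use independence, Ghirlanda–Guerra identities, or a specified covariance structure. For general fields, Chatterjee, Dembo and Ding [13] study level sets on the exponential scale. Bates and Chatterjee [14] prove localization in the sense of overlaps, assuming asymptotically nonnegative correlations. Theorem 6.1 is one-sided, but it controls individual weights with sharp constants for every covariance.

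**Gaussian trade-off functions.** The right side of (1.1) is the trade-off function of Gaussian differential privacy [15]. The tilting inequality (4.1) below is a special case of a theorem of Gopi, Lee and Liu [16], and we include a short derivation. Our step is to apply it to the conditional laws of the query given the attended key.

**Position of This Work.** To our knowledge, the extremal problem and its solution are new, as is the comparison in Theorem 6.1. The main idea is that log-concavity, applied to each key separately, converts a coarse free-energy estimate into a sharp estimate on score differences of order one.

## 3 Preliminaries and Notation

### 3.1 Scores and Truncation

Let $q\sim\mathcal N(0,I_d)$, and let the keys $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le\sigma$. The usual factor $d^{-1/2}$ and the query covariance are absorbed into the keys. Put
$$
s_i=\langle x_i,q\rangle,\qquad Z=\sum_je^{s_j},\qquad p_i=e^{s_i}/Z .
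$$
Every centered Gaussian vector with rank at most $d$ and variances at most $\sigma^2$ has this form. Indices are not sorted, and keys may repeat.

Let $\tau_k$ be the mass outside the $k$ largest weights, with $\tau_0=1$ and $\tau_k=0$ for $k\ge n$. For $k\ge1$ this is the total-variation error of Top-$k$ truncation [1, Lemma 4.1].

### 3.2 The Extremal Problem

For an integer $1\le k<n$ and $\varepsilon\in(0,1)$, define
$$
\sigma^2_{\rm fix}=\inf\{\sigma^2:\ \text{some key set has }\mathbb E\tau_k\le\varepsilon\}.
$$
Define $\sigma^2_{\rm ad}$ in the same way, with $\tau_k$ replaced by $\tau_\kappa$ for any random integer $\kappa\ge0$ with $\mathbb E\kappa\le k$. The budget $\kappa$ may depend on the scores and on auxiliary randomness. Clearly $\sigma^2_{\rm ad}\le\sigma^2_{\rm fix}$.

Both definitions allow random keys independent of $q$. Our lower bounds are proved uniformly for deterministic keys and then averaged.

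### 3.3 Standard Tools

- **Gaussian concentration.** If $Y(q)$ is $a$-Lipschitz, then $\mathbb P(Y-\mathbb EY\ge t)\le e^{-t^2/(2a^2)}$ for $t\ge0$.
- **Prékopa's theorem** [17]. Integrating a log-concave function over some of its variables gives a log-concave function.
- **Hargé's inequality** [18]. If the density of $X$ is a log-concave function times the density of $q$, then $\mathbb Eg(X-\mathbb EX)\le\mathbb Eg(q)$ for every convex $g$.
- **Poisson–Dirichlet weights** [19]. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process. For $\theta\in(0,1)$ set $W_j(\theta)=\Gamma_j^{-1/\theta}/\sum_l\Gamma_l^{-1/\theta}$. Then, for measurable $g\ge0$,
$$
\mathbb E\sum_jW_j\,g(W_j)=\mathbb Eg(B_\theta),\qquad B_\theta\sim\mathrm{Beta}(1-\theta,\theta).\tag{3.1}
$$

### 3.4 Notation Summary

| Symbol | Meaning |
|---|---|
| $L$ | $\log(n/k)$ |
| $\pi_i,\ \pi(S),\ \pi_{\max}$ | $\mathbb Ep_i$, its sum over $S$, and its maximum |
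| $I$ | Index sampled from $(p_i)$ given $q$ |
| $\psi_S(\beta)$ | $\log\sum_{i\in S}e^{\beta s_i}$, written $\psi(\beta)$ when $S=\{1,\dots,n\}$ |
| $F$ | Free energy $\mathbb E\log Z$ |
| $\varphi,\Phi,\Phi_c$ | Standard normal density, distribution function and survival function |

Since $\log Z\ge\log n+\frac1n\sum_is_i$, every key set has $F\ge\log n$.

## 4 The Design Rule as a Non-Asymptotic Bound

### 4.1 Fixed Budgets

**Theorem 4.1 (Design-rule inequality).** *Let the scores be jointly Gaussian, with arbitrary means and with variances at most $\sigma^2$. If $\mathbb E\tau_k\le\varepsilon$, then*
$$
k\,\pi_{\max}\ \ge\ \Phi_c\bigl(\sigma+\Phi^{-1}(\varepsilon)\bigr).
$$

*Proof.* Write $s_i=\mu_i+\langle x_i,q\rangle$, and let $\gamma$ be the law of $q$. For $t\in[0,1]$ define the probability measure
$$
\nu_{i,t}\ \propto\ e^{t\langle x_i,q\rangle}Z(q)^{-1}\gamma .
$$
Then $\nu:=\nu_{i,0}$ does not depend on $i$, and $\nu_{i,1}=p_i\gamma/\pi_i$. Since $\log Z$ is convex, Hargé's inequality applies to every $\nu_{i,t}$.

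Let $A_i$ be the event that key $i$ is retained, with ties broken by index, and put $m(t)=\nu_{i,t}(A_i)$. Suppose $0<m(0)<1$. Write $X=\langle x_i,q\rangle$, $r=\|x_i\|$ and $z=\Phi^{-1}(1-m)$. With $\xi$ standard normal,
$$
\begin{aligned}
m'&=\mathbb E_{\nu_{i,t}}\bigl[(X-\mathbb E_{\nu_{i,t}}X)\mathbf 1_{A_i}\bigr]\\
&\le rzm+\mathbb E_{\nu_{i,t}}(X-\mathbb E_{\nu_{i,t}}X-rz)_+\\
&\le rzm+r\,\mathbb E(\xi-z)_+=r\varphi(z).
\end{aligned}
$$
Thus $(\Phi^{-1}(m))'\le\sigma$, and integration gives
$$
\nu_{i,1}(A_i)\le f(\nu(A_i)),\qquad f(a):=\Phi(\Phi^{-1}(a)+\sigma).\tag{4.1}
$$
This also holds when $m(0)\in\{0,1\}$, because the measures are equivalent.

The function $f$ is increasing and concave, and $\sum_i\nu(A_i)=k$. Therefore
$$
1-\varepsilon\le\sum_i\pi_i\,\nu_{i,1}(A_i)\le f\Bigl(\sum_i\pi_i\,\nu(A_i)\Bigr)\le f\bigl(\min\{1,k\pi_{\max}\}\bigr).
$$
Inverting $f$ proves the claim. ∎

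**Interpretation.** If $\pi_i=1/n$ for all $i$, the theorem is (1.1) with "$\ge$" in place of "$\approx$". By [1], i.i.d. scores attain it as $n\to\infty$. Independence is therefore asymptotically optimal among balanced Gaussian scores.

### 4.2 Per-Query Certification

If the tolerance must hold for every query, balance is unnecessary.

**Proposition 4.2 (Mean certified size).** *Suppose each score is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, under any joint law. Then $k_\varepsilon=\min\{k:\tau_k\le\varepsilon\}$ satisfies $\mathbb Ek_\varepsilon\ge n\,\Phi_c(\sigma+\Phi^{-1}(\varepsilon))$.*

*Proof.* Put $t=\sigma^2+\sigma\Phi^{-1}(\varepsilon)$, so that $\mathbb E[e^{s_i};s_i>t]=(1-\varepsilon)\mathbb Ee^{s_i}$. Any set $H$ of mass at least $1-\varepsilon$ satisfies
$$
|H|\ge\sum_{i\in H}(1-e^{s_i-t})+(1-\varepsilon)e^{-t}Z\ge\sum_{i:s_i>t}(1-e^{s_i-t})+(1-\varepsilon)e^{-t}Z .
$$
The right side has mean $n\Phi_c(t/\sigma)$. ∎

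This accounts for the direction of the discrepancy in [1, Table 2], which reports a mean of about $2585$ against a prediction of $2503$ at $\sigma=3$.

## 5 The Variance Threshold for Growing Budgets

**Theorem 5.1 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$. As $k$, $n/k$ and $d$ tend to infinity at arbitrary relative rates,*
$$
\boxed{\ \sigma^2_{\rm fix}\sim\sigma^2_{\rm ad}\sim L+L^2/d.\ }
$$

### 5.1 An Energy Inequality

**Lemma 5.2.** *For nonempty $S$ and $\beta>0$, the derivative $u_S(\beta)=\frac{d}{d\beta}\mathbb E\psi_S(\beta)$ satisfies*
$$
u_S(\beta)/\beta+u_S(\beta)^2/d\le\sigma^2 .
$$
*In particular, let $M,b>0$ and $\delta\in(0,1)$. If $\sigma^2\le(1-\delta/2)(M/b+M^2/d)$, then $u_S\le(1-\delta/4)M$ on $(0,b]$.*

*Proof.* Let $\tilde p_i\propto e^{\beta s_i}$ be the softmax weights on $S$, and put $\bar x=\sum_{i\in S}\tilde p_ix_i$. Gaussian integration by parts gives
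$$
u_S=\mathbb E\langle\bar x,q\rangle=\beta\,\mathbb E\Bigl[\sum_{i\in S}\tilde p_i\|x_i\|^2-\|\bar x\|^2\Bigr]\le\beta\bigl(\sigma^2-\mathbb E\|\bar x\|^2\bigr).
$$
Cauchy–Schwarz gives $u_S^2\le d\,\mathbb E\|\bar x\|^2$, which proves the first claim. The second follows because $(1-\delta/4)^2\ge1-\delta/2$. ∎

### 5.2 Below the Threshold

**Proposition 5.3 (Strong converse).** *If $\delta\in(0,1)$ and $\sigma^2\le(1-\delta)(L+L^2/d)$, then every key set satisfies*
$$
\mathbb E\tau_k\ge1-2\exp\bigl(-10^{-4}\delta^4\min\{L,d\}\bigr).
$$

*Proof.* Take $b=1+\delta/2$. Since $b(1-\delta)\le1-\delta/2$, Lemma 5.2 applies with $M=L$. Hölder's inequality gives
$$
\log(1-\tau_k)\le Y:=(1-1/b)\log k+\psi(b)/b-\psi(1).
$$
Using $F\ge\log n$ and $1-1/b\ge\delta/3$, we obtain
$$
\mathbb EY\le(1-1/b)\bigl(\log k-F+(1-\delta/4)L\bigr)\le-\delta^2L/12 .
$$
The function $Y$ is $2\sigma$-Lipschitz. Splitting at $Y=-\delta^2L/24$ yields
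$$
1-\mathbb E\tau_k\le e^{-\delta^2L/24}+e^{-\delta^4L^2/(4608\sigma^2)}.
$$
Finally, $\sigma^2\le2L^2/\min\{L,d\}$. ∎

### 5.3 Above the Threshold

The extremal key sets place almost all keys at one point and scatter the rest over a sphere. The coincident keys then contribute only $ne^{O(\sigma)}$ to $Z$, and the best scattered keys outweigh them.

**Proposition 5.4 (Extremal keys).** *Fix $\theta\in(0,1)$ and $\delta\in(0,1/10]$. Let $r\ge1$ be integers, and suppose that $\ell=\log(n/r)$ and $d$ tend to infinity. There are random keys, all of the same norm $\sigma$, with*
$$
\sigma^2\le(1+\delta)^8(\ell/\theta+\ell^2/d),
$$
*and a coupling with $(W_j(\theta))$ such that, with probability tending to one,*
$$
\tau_{rj}\le\sum_{l>j}W_l(\theta)+e^{-\delta\ell/2}\qquad\text{for all }j\ge0 .
$$

*Proof.* See Appendix A.1.

*Proof of Theorem 5.1.* For the upper bound, choose $j$ with $\mathbb E\sum_{l>j}W_l(\theta)<\varepsilon$. Apply Proposition 5.4 with $r=\lfloor k/j\rfloor$, so that $\ell=L+O(1)$. Then let $\theta\uparrow1$ and $\delta\downarrow0$.

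For the lower bound, fix an integer $M$ with $1-1/M>\varepsilon$. If $\mathbb E\kappa\le k$, Markov's inequality gives $\mathbb E\tau_\kappa\ge\mathbb E\tau_{Mk}-1/M$. Apply Proposition 5.3 with budget $Mk$, which changes $L$ by a constant. ∎

**Interpretation.** Rule (1.1) corresponds to $\sigma^2\sim2L$, so the two laws cross at $d=L$. When $d\gg L$, half the variance suffices, although every score in the construction is still exactly $\mathcal N(0,\sigma^2)$. When $1\ll d\ll L$, the budget prescribed by (1.1) loses almost all the mass for every key set.

## 6 Bounded Budgets and Poisson–Dirichlet Bounds

For bounded $k$, the error depends on score differences of order one. The concentration argument of Section 5 resolves only differences of order $\sigma\to\infty$, so a finer argument is needed.

### 6.1 Statements

**Theorem 6.1 (Poisson–Dirichlet comparison).** *Fix $\theta,\delta\in(0,1)$. Consider any sequence of deterministic key sets with $F\to\infty$, $d\to\infty$ and*
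$$
\sigma^2\le(1-\delta)\bigl(F/\theta+F^2/d\bigr).\tag{6.1}
$$
*Then:*

*(a) $\limsup\mathbb P(p_I\ge c)\le\mathbb P(B_\theta\ge c)$ for every $c\in(0,1)$;*

*(b) $\limsup\mathbb E\max_ip_i\le\mathbb EW_1(\theta)$.*

The dimension can always be enlarged. Hence the theorem covers every sequence of centered Gaussian vectors with $F\to\infty$ and $\liminf F/\sigma^2>\theta$.

To state the consequence for truncation, define
$$
e_k(\theta)=\mathbb E\sum_{l>k}W_l(\theta),\qquad
\bar e_k(\theta)=\mathbb P\bigl(B_\theta<c_{k,\theta}\bigr),\qquad
c_{k,\theta}=\Bigl[1+\Bigl(\frac{k\pi\theta}{\sin\pi\theta}\Bigr)^{1/\theta}\Bigr]^{-1}.
$$
Both $e_k$ and $\bar e_k$ are increasing bijections of $(0,1)$ (Appendix A.2). Put $\theta_k=e_k^{-1}(\varepsilon)$ and $\bar\theta_k=\bar e_k^{-1}(\varepsilon)$.

**Theorem 6.2 (Exact constants).** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. As $n,d\to\infty$ at arbitrary relative rates,*
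$$
\boxed{\ \sigma^2_{\rm ad}\sim L/\bar\theta_k+L^2/d.\ }
$$
*Moreover, $\sigma^2_{\rm fix}\le(1+o(1))(L/\theta_k+L^2/d)$, with asymptotic equality for $k=1$.*

### 6.2 From Free Energy to Individual Keys

In this subsection and the next, assume the hypotheses of Theorem 6.1. They imply $\sigma=o(F)$. Fix $\theta<\beta<b<1$ with $b(1-\delta)\le\theta(1-\delta/2)$.

**Lemma 6.3 (Fractional moments).** *For every fixed $K$, the set $S=\{i:\mathbb Ep_i^\beta\le K\pi_i\}$ satisfies $\pi(S)\to0$.*

*Proof.* We may assume $S\ne\emptyset$. By (6.1) and the choice of $b$, Lemma 5.2 applies with $M=F$. Hence
$$
Y:=\psi_S(b)-\psi_S(\beta)-(b-\beta)\log Z
$$
has mean at most $-(b-\beta)\delta F/4$. It is $2\sigma$-Lipschitz and $\sigma=o(F)$, so $Y\to-\infty$ in probability. Since $b<1$,
$$
\Bigl(\sum_{i\in S}p_i\Bigr)^b\le\sum_{i\in S}p_i^b=e^Y\sum_{i\in S}p_i^\beta .
$$
The last sum has mean at most $K$. Thus $\sum_{i\in S}p_i\to0$ in probability, and also in mean because it is bounded. ∎

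Write $R_i=\sum_{j\ne i}e^{s_j-s_i}$, so that $p_i=1/(1+R_i)$.

**Lemma 6.4 (Local growth).** *Fix $T,M>0$. Let $G_i:\mathbb R\to[0,\infty)$ be log-concave functions such that*
$$
G_i(T)\le M\pi_i,\qquad\mathbb P(R_i\le e^z)\le MG_i(z)\quad\text{for all }z\ge T .
$$
*Call $i$ good if $e^{-\theta z}G_i(z)$ is nondecreasing on $(-\infty,T]$. The indices that are not good have total $\pi$-mass $o(1)$.*

*Proof.* If $i$ is not good, the log-concave function $e^{-\theta z}G_i(z)$ strictly decreases between two points of $(-\infty,T]$. It is therefore nonincreasing on $[T,\infty)$. This gives
$$
\mathbb P(R_i\le e^z)\le M^2\pi_i\,e^{\theta(z-T)}\qquad(z\ge T).
$$
The left side is nondecreasing in $z$, so $\mathbb P(R_i\le y)\le M^2\pi_iy^\theta$ for all $y\ge1$. Since $p_i>v$ implies $R_i\le1/v$,
$$
\mathbb Ep_i^\beta=\int_0^1\beta v^{\beta-1}\,\mathbb P(p_i>v)\,dv\le\frac{\beta M^2}{\beta-\theta}\,\pi_i .
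$$
Lemma 6.3 completes the proof. ∎

### 6.3 Proof of the Comparison Theorem

*Proof of Theorem 6.1(a).* Let $w(z)=1/(1+e^z)$, put $z_0=w^{-1}(c)$, and fix $T>\max\{z_0,0\}$. Take
$$
G_i(z)=\mathbb P(\log R_i\le z).
$$
Because $\log R_i$ is convex in $q$, Prékopa's theorem shows that $G_i$ is log-concave. Also $\pi_i\ge w(T)G_i(T)$, so Lemma 6.4 applies with $M=1+e^T$.

Let $i$ be good, and put $g_i=e^{-\theta z_0}G_i(z_0)$. Then $G_i(z)\le g_ie^{\theta z}$ for $z\le z_0$, and the reverse inequality holds on $[z_0,T]$. Since $p_i=w(\log R_i)$,
$$
\begin{aligned}
\mathbb E[p_i;\,p_i\ge c]&=w(z_0)G_i(z_0)+\int_{-\infty}^{z_0}|w'|\,G_i\,dz\ \le\ g_iU,\\
\mathbb E[p_i;\,p_i<c]&=\int_{z_0}^\infty|w'|\,\bigl(G_i-G_i(z_0)\bigr)\,dz\ \ge\ g_iV_T,
\end{aligned}
$$
where
$$
U=\int_{-\infty}^{z_0}\theta e^{\theta z}w\,dz,\qquad V_T=\int_{z_0}^T|w'|\,(e^{\theta z}-e^{\theta z_0})\,dz .
$$
The two expectations sum to $\pi_i$, so the first is at most $\pi_iU/(U+V_T)$. Summing over good indices, and bounding the others by their $\pi$-mass, gives
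$$
\mathbb P(p_I\ge c)\le\frac{U}{U+V_T}+o(1).
$$
As $T\to\infty$, integration by parts gives $V_T\to V=\int_{z_0}^\infty\theta e^{\theta z}w\,dz$. The substitution $v=w(z)$ turns $e^{\theta z}w\,dz$ into $v^{-\theta}(1-v)^{\theta-1}dv$. Hence $U/(U+V)=\mathbb P(B_\theta\ge c)$. ∎

*Proof of Theorem 6.1(b).* Fix $\lambda,T>0$ and take
$$
G_i(z)=\mathbb E\Bigl[\mathbf 1\{s_i+z\ge\max_{j\ne i}s_j\}\exp(-\lambda e^{-z}R_i)\Bigr].
$$
The integrand is log-concave in $(q,z)$ and nondecreasing in $z$. Thus $G_i$ is log-concave and nondecreasing.

If $R_i\le e^z$, the integrand is at least $e^{-\lambda}$, so $\mathbb P(R_i\le e^z)\le e^\lambda G_i(z)$. The inequality $e^{-y}\le1/(1+y)$ gives $G_i(T)\le\max\{1,e^T/\lambda\}\pi_i$. Lemma 6.4 therefore applies.

Write $p_*=\max_ip_i$, $s_*=\max_is_i$ and $A=\mathbb Ee^{-\lambda/p_*}$. Summing over the possible maximizers gives $e^\lambda A\le\sum_iG_i(0)$, also in the presence of ties. Since $G_i(0)\le G_i(T)$, the indices that are not good contribute $o(1)$ to this sum. Next,
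$$
1-e^{-\lambda/p_*}=\sum_i\int_{s_*}^\infty\lambda e^{s_i-y}\exp(-\lambda Ze^{-y})\,dy .
$$
Substitute $y=s_i+z$ and take expectations. Using $G_i(z)\ge e^{\theta z}G_i(0)$ on $[0,T]$ for good $i$, we get
$$
1-A=\sum_i\int_0^\infty\lambda e^{-z}e^{-\lambda e^{-z}}G_i(z)\,dz
\ \ge\ \bigl(e^\lambda A-o(1)\bigr)\int_0^T\lambda e^{-z}e^{-\lambda e^{-z}}e^{\theta z}\,dz .
$$
Taking the limit superior and then letting $T\to\infty$ yields
$$
\limsup A\le\frac{e^{-\lambda}}{e^{-\lambda}+\int_0^1\lambda e^{-\lambda v}v^{-\theta}dv}
=\frac{e^{-\lambda}}{1+\theta\int_0^1(1-e^{-\lambda v})v^{-\theta-1}dv}.\tag{6.2}
$$

Given $\Gamma_1$, the ratios $W_j/W_1$ for $j\ge2$ form a Poisson process on $(0,1)$ with intensity $\Gamma_1\theta v^{-\theta-1}dv$. Averaging its Laplace functional over $\Gamma_1\sim\mathrm{Exp}(1)$ identifies the right side of (6.2) as $\mathbb Ee^{-\lambda/W_1}$.

Finally, $p_*=\int_0^\infty e^{-\lambda/p_*}d\lambda$, and the integrand is at most $e^{-\lambda}$. The reverse Fatou lemma gives (b). ∎

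### 6.4 Proof of the Exact Constants

*Proof of Theorem 6.2.* By (3.1),
$$
\mathbb E\,\#\{j:W_j(\theta)\ge c\}=\mathbb E[B_\theta^{-1};B_\theta\ge c]=\frac{\sin\pi\theta}{\pi\theta}\Bigl(\frac{1-c}{c}\Bigr)^\theta .\tag{6.3}
$$
Thus thresholding $W(\theta)$ at $c=c_{k,\theta}$ retains $k$ weights on average and discards mean mass $\bar e_k(\theta)$. For this $c$,
$$
ck+\mathbb E(1-c/B_\theta)_+=1-\bar e_k(\theta).\tag{6.4}
$$

*Upper bounds.* Apply Proposition 5.4 with $r=1$. For the fixed budget, take any $\theta<\theta_k$. For the mean budget, take any $\theta<\bar\theta_k$ and $\kappa=\#\{j:W_j(\theta)\ge c_{k,\theta}\}$. In both cases the expected error is eventually below $\varepsilon$. Let $\theta$ increase to its endpoint and let $\delta\downarrow0$.

*Lower bounds.* Suppose $\sigma^2\le(1-2\delta)(L/\bar\theta_k+L^2/d)$ for a fixed $\delta\in(0,1/2)$. Since $F\ge L$, condition (6.1) holds for some fixed $\theta\in(\bar\theta_k,1)$. For every $c>0$ we have $1-\tau_\kappa\le c\kappa+\sum_i(p_i-c)_+$. Therefore
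$$
1-\mathbb E\tau_\kappa\le ck+\mathbb E(1-c/p_I)_+ .\tag{6.5}
$$
Take $c=c_{k,\theta}$. The last expectation equals $\int_c^1cv^{-2}\,\mathbb P(p_I\ge v)\,dv$. By Theorem 6.1(a) and the reverse Fatou lemma, it is at most $\mathbb E(1-c/B_\theta)_++o(1)$.

The error term is uniform over key sets, because Theorem 6.1 applies to every sequence of them. The bound therefore also holds for random keys. Now (6.4) gives $\mathbb E\tau_\kappa\ge\bar e_k(\theta)-o(1)$, which eventually exceeds $\varepsilon$.

For Top-1, choose $\theta>\theta_1$ in the same way. Theorem 6.1(b) then gives $\mathbb E\tau_1\ge e_1(\theta)-o(1)$, which eventually exceeds $\varepsilon$. ∎

### 6.5 Implications

**Hard attention.** As $\theta\to0$, equation (6.3) gives $\mathbb P(W_1\le1/2)=O(\theta^2)$, and (3.1) gives $\mathbb E[1-W_1;W_1>1/2]\sim\theta\log2$. Hence $\theta_1\sim\varepsilon/\log2$ as $\varepsilon\to0$.

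When $d\gg\log n$, replacing softmax by argmax at small expected error $\varepsilon$ therefore requires variance about $(\log2)(\log n)/\varepsilon$. Independent scores have Poisson–Dirichlet parameter $\sqrt{2\log n}/\sigma$ [10], so they require variance of order $(\log n)/\varepsilon^2$.

**A closed form.** At $\theta=1/2$,
$$
\bar e_k(1/2)=\frac2\pi\arctan\frac{2}{\pi k}.
$$
For a mean budget of $16$ keys this tolerance is about $0.025$. The least variance that achieves it is asymptotic to $2\log n+(\log n)^2/d$.

## 7 Conclusion and Outlook

The Gaussian design rule is a sharp lower bound for balanced attention. Over all key sets it is replaced by the threshold $L/\theta+L^2/d$. The first term depends on the budget and tolerance through a Poisson–Dirichlet law, and the second is the cost of finite head dimension.

One case remains open. For a fixed non-adaptive budget $k\ge2$, we have only placed $\sigma^2_{\rm fix}$ asymptotically between $L/\bar\theta_k+L^2/d$ and $L/\theta_k+L^2/d$. We conjecture that the upper bound is exact. This would follow from extending Theorem 6.1(b) to the sum of the $k$ largest weights.

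## Broader Impact and Limitations

**Practical impact.** A budget chosen from the score variance alone can be wrong in either direction. The results identify head dimension and the average weight of each key as further quantities to measure.

**Limitations.** We report no experiments. Sections 5 and 6 assume a centered Gaussian query independent of the keys, which excludes planted matches and deterministic attention sinks. The sharp thresholds are asymptotic in $n/k$ and $d$. They concern expected distributional error, and they do not bound from below the output error for a particular value matrix.

## Appendix A

### A.1 Extremal Keys (Proposition 5.4)

**Spherical tails.** Put $D=d-3$ and $J(t)=-\frac D2\log(1-t^2)$. The cosine between a uniform direction and a fixed vector has density $N_de^{-J(t)}$ on $(-1,1)$. Since $J(t)\ge Dt^2/2$, we have $N_d\ge\sqrt{D/(2\pi)}$.

Let $e^{-\Lambda(t)}$ be its survival function, with hazard rate
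$$
h(t)=\Lambda'(t)=\frac{e^{-J(t)}}{\int_t^1e^{-J}} .
$$
Convexity of $J$ implies that $h$ is nondecreasing and that $h\ge J'$.

For $j=1,2,3$, set $a_j=(1+\delta)^j\theta\ell/D$ and $t_j=\sqrt{a_j/(1+a_j)}$. Then
$$
J(t_j)=\tfrac D2\log(1+a_j),\qquad J'(t_j)=D\sqrt{a_j(1+a_j)},\qquad t_jJ'(t_j)=Da_j .
$$
For $j=1,2$,
$$
J(t_{j+1})-J(t_j)=\frac D2\log\Bigl(1+\frac{\delta a_j}{1+a_j}\Bigr)\ge\frac\delta8\min\{\theta\ell,D\}\to\infty .
$$
It follows that $\Lambda(t_2)-\Lambda(t_1)\to\infty$, and that
$$
\frac1{h(t_2)}\ge\frac1{J'(t_3)}\int_{t_2}^{t_3}J'(t)\,e^{J(t_2)-J(t)}\,dt=\frac{1-o(1)}{J'(t_3)} .\tag{A.1}
$$

**The keys.** Set
$$
\sigma=\frac{(1+\delta)J'(t_3)}{\theta\sqrt d},\qquad m=\bigl\lceil e^{(\Lambda(t_1)+\Lambda(t_2))/2}\bigr\rceil .
$$
Substituting $a_3$ gives $\sigma^2\le(1+\delta)^8(\ell/\theta+\ell^2/d)$. In particular, $\sigma=o(\ell)$. By (A.1), $h(t_2)/N_d=O(\sigma)$, and so
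$$
\Lambda(t_2)=J(t_2)+\log\frac{h(t_2)}{N_d}\le\tfrac12(1+\delta)^2\ell+O(\log\ell).
$$
Thus $mr<n$ eventually.

Draw $m$ independent uniform points on the sphere of radius $\sigma$, and use each as a key $r$ times. Let the other $n-mr$ keys all equal one fixed vector $y_0$ of norm $\sigma$.

**The coupling.** Let $C_1>\dots>C_m$ be the ordered cosines between $q$ and the random points, and let $\zeta_j=\sigma\|q\|C_j$ be the corresponding scores. The numbers $e^{-\Lambda(C_j)}$ are uniform order statistics. We may therefore realize them as $\Gamma_j/\Gamma_{m+1}$.

With probability tending to one,
$$
t_1\le C_1\le t_2,\qquad\theta\sigma\|q\|\ge h(t_2),\qquad\langle y_0,q\rangle\le\delta\ell/2 .
$$
The first statement holds because $me^{-\Lambda(t_1)}\to\infty$ and $me^{-\Lambda(t_2)}\to0$. The second follows from (A.1) and $\|q\|/\sqrt d\to1$ in probability. The third follows from $\sigma=o(\ell)$. We work on this event.

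**The error.** We have $\zeta_1\ge t_1J'(t_1)/\theta=(1+\delta)\ell$. The copies of $y_0$ therefore have total weight at most
$$
\frac{ne^{\delta\ell/2}}{re^{(1+\delta)\ell}}=e^{-\delta\ell/2}.
$$
For $i<l\le m$,
$$
\log(\Gamma_l/\Gamma_i)=\Lambda(C_i)-\Lambda(C_l)\le h(t_2)(C_i-C_l)\le\theta(\zeta_i-\zeta_l).
$$
Equivalently, $e^{\zeta_l}W_i\le e^{\zeta_i}W_l$. Summing over $i\le j<l\le m$ and rearranging gives, for $1\le j<m$,
$$
\frac{\sum_{j<l\le m}e^{\zeta_l}}{\sum_{l\le m}e^{\zeta_l}}\le\sum_{l>j}W_l .
$$
Retaining all copies of the best $j$ random points thus discards at most $\sum_{l>j}W_l+e^{-\delta\ell/2}$, and Top-$rj$ discards no more. The cases $j=0$ and $j\ge m$ are immediate. ∎

### A.2 The Functions $e_k$ and $\bar e_k$

For $i<l$, the ratio $W_l/W_i=(\Gamma_i/\Gamma_l)^{1/\theta}$ is strictly increasing in $\theta$. Hence so is $\sum_{l>j}W_l(\theta)$ for each $j\ge1$, and therefore so is $e_k$.

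Apply (6.5) to the sequence $W(\theta)$ and use (3.1) and (6.4). This shows that $\bar e_k(\theta)$ is the least mean discarded mass of $W(\theta)$ over all $\kappa$ with $\mathbb E\kappa\le k$. Using the optimal $\kappa$ for $\theta$ at a smaller parameter shows that $\bar e_k$ is strictly increasing. The same characterization gives $\bar e_k\le e_k$.

Continuity follows from bounded convergence for $e_k$ and from the explicit formula for $\bar e_k$.

As $\theta\to0$, we have $W_1\to1$ almost surely, so both functions tend to $0$. For every $c>0$, inequality (6.5) and $\mathbb EB_\theta=1-\theta$ give $1-\bar e_k(\theta)\le ck+(1-\theta)/c$. Taking $c=\sqrt{(1-\theta)/k}$ shows that both functions tend to $1$ as $\theta\to1$. ∎
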